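\documentclass[9pt,shortpaper,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rsl}{\rho_{\rm sl}}
\newcommand{\rtv}{\rho_{\rm tv}}
\newcommand{\rc}{\rho_{\rm c}}
\newcommand{\sn}[1]{|#1|_E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE\bf On the worst-case convergence rate of Lurye systems\\
with time-invariant slope-restricted nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how much the worst-case exponential rate of a discrete-time Lurye system can benefit from its nonlinearities being time-invariant and slope-restricted. The plant is strictly causal and of any order, and there may be any number of nonlinearities, each chosen independently of the others. Let $\rsl$ be the worst-case rate over such nonlinearities, and $\rtv>0$ the worst-case rate over time-varying gains in the same sectors. We prove that $\rtv-\rsl$ and $1/\rsl-1/\rtv$ both lie in $[0,10]$, and that $\rtv\le100\rsl$. The largest relative benefit is of exact order $\min\{\rtv,1/\rtv\}$. A converse to the diagonally scaled circle criterion follows: whenever that criterion certifies a rate below one, no other method can improve on its best rate by more than a factor of ten.
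\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tability} tests for Lurye systems fall into two groups. The circle criterion uses only a sector bound, and so it also covers gains that vary arbitrarily in time. The Popov and Zames--Falb criteria~\cite{ZF} exploit the time-invariance of the nonlinearity and, in the latter case, bounds on its slope. Both groups are expressed by integral quadratic constraints (IQCs)~\cite{MR}, and both give convergence rates once the signals are exponentially weighted~\cite{LRP,BLR,HS}.

Su, Zhao and Khong~\cite{SZK} obtain such rates from soft IQCs, partly in order to admit general multipliers of the second group. Their conditions are imposed on the weighted operator $\Delta_\rho=\rho_-\Delta\rho_+$. If $\Delta$ is a static map $\phi$, then $\Delta_\rho$ acts at time $k$ as
\[
v\mapsto\rho^{-k}\phi(\rho^kv).
\]
The weighting thus turns a dependence on amplitude into a dependence on time. In the other direction, \cite[Example~3]{SZK} describes a time-varying gain by static sector-bounded maps. Such a description in general needs arbitrarily steep maps. This raises a question. Can a single static map, with slopes no larger than the gains, still do nearly as much harm to the rate as a time-varying gain? The answer limits what any multiplier can achieve.

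The objective of this note is to show that it can, with constants that depend on neither the order of the plant nor the number of nonlinearities. The proof builds the map from concentric shells, one for each time step, and chooses the gain on each shell by a Barabanov norm~\cite{Bar}. Placing different behaviours at different amplitudes is a familiar device. The difficulty here is that, even if the state decays quickly, an individual channel may return to an amplitude it has visited before. Each new shell then alters the past of the trajectory, and this effect has to be bounded independently of the dimension.

Among the related works, \cite{BLR} shows that the admissible Zames--Falb multipliers become fewer as the rate to be certified becomes faster; see also~\cite{ZSC}. This concerns one family of tests and leaves room for better ones. Indeed, the Zames--Falb stability test is exact when the plant is replaced by all its Kronecker liftings~\cite{KS}, but not for the scalar loop itself~\cite{Kh}. Unfavourable slope-restricted maps have been constructed for plants that meet a phase condition~\cite{SC}, and worst cases have been determined for particular optimisation algorithms~\cite{BS,PS}. Exact rates are also available when every signal satisfying given IQCs is admitted~\cite{VL}. For time-varying gains the rate is a joint spectral radius, whose standard approximation bounds depend on the dimension or on the number of matrices~\cite{AS,PJ}. The matrix cube theorem~\cite{BN} is dimension-free, but it compares two quadratic certificates. We know of no earlier dimension-free comparison between a computable certificate and the true rate under several time-invariant slope-restricted nonlinearities.

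The contributions are the following. All concern strictly causal plants and independently chosen nonlinearities.
\begin{itemize}
\item The rates $\rsl$ and $\rtv$ agree up to an absolute factor, and their ratio tends to one, uniformly over all plants, as $\rtv\to0$ or $\rtv\to\infty$. In particular, sufficiently fast convergence to the origin over the whole class implies incremental stability.
\item One linear matrix inequality (LMI), the diagonally scaled circle criterion, determines $\rsl$ up to an absolute factor.
\item A second-order plant shows that the bound on $\rtv/\rsl-1$ has the right order at every rate.
\end{itemize}
The constants are not claimed to be optimal. Nor do the results make multipliers dispensable at rates near one, where a modest factor separates stability from instability.

Section~\ref{sec:pre} defines the rates and recalls the tools. Section~\ref{sec:rates} compares the two rates, Section~\ref{sec:lmi} gives the converse to the circle criterion, and Section~\ref{sec:ex} treats tightness. Section~\ref{sec:con} concludes.

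\section{Notation and preliminaries}\label{sec:pre}

The Euclidean norm and the matrix norm it induces are written $\|\cdot\|$, and $r(A)$ is the spectral radius. For real matrices of equal size, $\langle X,Y\rangle:=\tr(X^\top Y)$ and $\|X\|_F:=\langle X,X\rangle^{1/2}$. A map is \emph{nonexpansive} if it has Lipschitz constant at most one. We put $t_+:=\max\{t,0\}$.

\subsection{Closed-loop systems}

Consider the plant $\xi_{k+1}=A_G\xi_k+B_Gu_k$, $y_k=C_G\xi_k$, with $\xi_k\in\R^n$. Its input and output are split into $m$ channels of sizes $p_1,\dots,p_m$, and $y^i$ denotes the $i$th channel of $y$. The loop is closed by $u^i_k=\psi_i(y^i_k)$, where $\psi_i(0)=0$ and $\psi_i$ is \emph{slope-restricted} in $[a_i,b_i]$, $a_i<b_i$. This means that
\[
(b_i\,\delta v-\delta\psi)^\top(\delta\psi-a_i\,\delta v)\ge0
\]
whenever $\delta v=v-v'$ and $\delta\psi=\psi_i(v)-\psi_i(v')$. For $p_i=1$ this is the usual notion. For $p_i>1$, the map $\psi_i$ need not be a gradient.

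Write $\psi_i(v)=\frac{a_i+b_i}2v+\frac{b_i-a_i}2\phi_i(v)$. The slope restriction says exactly that $\phi_i$ is nonexpansive. The loop becomes
\begin{equation}\label{eq:loop}
\xi_{k+1}=F_\phi(\xi_k):=A\xi_k+B\phi(C\xi_k),
\end{equation}
where $A=A_G+B_G\diag(\frac{a_i+b_i}2I)C_G$, $B=B_G\diag(\frac{b_i-a_i}2I)$ and $C=C_G$. We work with \eqref{eq:loop} from now on. The blocks of $B$ and $C$ belonging to channel $i$ are $B_i$ and $C_i$.

Let $\Phi$ be the set of all $\phi=(\phi_1,\dots,\phi_m)$, acting channel by channel, with $\phi_i$ nonexpansive and $\phi_i(0)=0$. Let
\begin{align*}
\cK&:=\{\diag(K_1,\dots,K_m):K_i\in\R^{p_i\times p_i},\ \|K_i\|\le1\},\\
\cM&:=\{A+BKC:K\in\cK\}.
\end{align*}

\begin{definition}
The worst-case rates under slope-restricted nonlinearities and under time-varying gains are
\begin{align*}
\rsl&:=\sup_{\phi\in\Phi}\ \sup_{\xi_0\in\R^n}\ \limsup_{k\to\infty}\|F_\phi^k(\xi_0)\|^{1/k},\\
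\rtv&:=\lim_{N\to\infty}\ \max_{M_0,\dots,M_{N-1}\in\cM}\|M_{N-1}\cdots M_0\|^{1/N},
\end{align*}
where $F^k_\phi$ is the $k$th iterate of $F_\phi$. Either rate may exceed one.
\end{definition}

Thus $\rtv$ is the joint spectral radius of $\cM$. Choosing blocks of rank at most one shows that
\begin{equation}\label{eq:gain}
\|w^i\|\le\|y^i\|\ \text{for all }i\quad\Longrightarrow\quad w=Ky\ \text{for some }K\in\cK.
\end{equation}
Hence, for all $\phi\in\Phi$ and $x,x'\in\R^n$,
\begin{equation}\label{eq:diff}
F_\phi(x)-F_\phi(x')=M(x-x')\quad\text{for some }M\in\cM.
\end{equation}
Taking $x'=0$ gives $\rsl\le\rtv$, and taking $\phi=0$ gives $r(A)\le\rsl$.

\begin{remark}\label{rem:io}
Suppose that the realisation is minimal and that the loop is robustly exponentially stable with rate $\rho$ over the slope-restricted class, in the input-output sense of \cite[Definition~3]{SZK}. Then $\rho\ge\rsl$. Indeed, every state is reached by finitely supported exogenous inputs, as in the proof of \cite[Corollary~1]{SZK}, and by observability the state inherits the decay of the loop signals. Lower bounds on $\rsl$ therefore apply to every rate certified in that framework, whatever the multiplier.
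\end{remark}

\subsection{Two classical tools}

\begin{proposition}[{\cite{Bar,Wi,Ju}}]\label{prop:jsr}
The joint spectral radius is continuous on nonempty compact sets of real $n\times n$ matrices, in the Hausdorff metric. For a block triangular set, it is the largest of the joint spectral radii of the diagonal blocks. If a compact set $\mathcal N$ has joint spectral radius $\lambda>0$ and no nontrivial common invariant subspace, then some norm $|\cdot|$ satisfies $\max_{M\in\mathcal N}|Mx|=\lambda|x|$ for all $x$.
\end{proposition}

The second tool is Grothendieck's inequality, in its dual form.

\begin{proposition}[{see \cite{Pi}}]\label{prop:gro}
There is a constant $K_G<1.783$ with the following property. For any finite families of unit vectors $(\alpha_s)$ and $(\beta_t)$ in a real Hilbert space, there are jointly distributed random signs $(\epsilon_s)$ and $(\epsilon'_t)$ such that $\langle\alpha_s,\beta_t\rangle=K_G\,\mathbb E[\epsilon_s\epsilon'_t]$ for all $s,t$.
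\end{proposition}

\section{Main results}

\subsection{Worst-case exponential rates}\label{sec:rates}

The main result bounds $\rsl$ from below in terms of $\rtv$ alone.

\begin{theorem}\label{th:main}
For every $(A,B,C)$ and every choice of channel sizes, the following hold.
\begin{enumerate}
\item[(i)] If $\rtv\le\frac16$, then $\rsl\ge\rtv\dfrac{1-3\rtv}{1-\rtv}$.
\item[(ii)] If $\rtv\ge\frac16$, then $\rsl\ge\frac1{10}$.
\item[(iii)] If $\rtv\ge10$, then $\rsl\ge\rtv\dfrac{\rtv-7}{\rtv-5}$.
\end{enumerate}
In each case a single trajectory of a single odd $\phi\in\Phi$ has at least the stated rate. Consequently $\rsl\le\rtv\le100\rsl$ and, if $\rtv>0$,
\begin{equation}\label{eq:add}
0\le\rtv-\rsl\le10,\qquad 0\le\frac1{\rsl}-\frac1{\rtv}\le10 .
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first supplies a seminorm that serves two purposes: it selects the worst gain at each state, and it bounds the effect of errors in all channels at once.

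\begin{lemma}\label{lem:norm}
Let $\lambda:=\rtv>0$. There are a subspace $E\subset\R^n$, invariant under $\cM$, and a seminorm $\sn{\cdot}$ on $E$, not identically zero, such that:
\begin{enumerate}
\item[(a)] $\max_{K\in\cK}\sn{(A+BKC)x}=\lambda\sn x$ for all $x\in E$;
\item[(b)] for each $\phi\in\Phi$, $F_\phi$ maps $E$ into $E$, and $\sn{F_\phi(x)-F_\phi(x')}\le\lambda\sn{x-x'}$ for all $x,x'\in E$;
\item[(c)] if $x_1,\dots,x_l\in E$ and $\|e^i\|\le2\sum_j\|C_ix_j\|$ for all $i$, then $Be\in E$ and $\sn{Be}\le2\lambda\sum_j\sn{x_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximal chain of subspaces invariant under $\cM$. By Proposition~\ref{prop:jsr}, it has consecutive members $E'\subset E$ such that the set induced on $E/E'$ has joint spectral radius $\lambda$. By maximality, this set has no nontrivial invariant subspace. Pulling back to $E$ the norm given by Proposition~\ref{prop:jsr} proves (a). Part (b) follows from (a) and \eqref{eq:diff}.

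For (c), split each $e^i$ into parts proportional to the numbers $\|C_ix_j\|$. By \eqref{eq:gain}, $e=2\sum_jK^jCx_j$ with $K^j\in\cK$. Now apply (a) to the two terms in
\[
2BK^jCx_j=(A+BK^jC)x_j-(A-BK^jC)x_j.\qedhere
\]
\end{proof}

The second lemma adds a shell with a prescribed gain to a nonexpansive map, either at the centre or on the outside.

\begin{lemma}\label{lem:shell}
Let $\phi:\R^p\to\R^p$ be odd and nonexpansive, let $y\in\R^p$, and let $K\in\R^{p\times p}$ satisfy $\|K\|\le1$.
\begin{enumerate}
\item[(a)] There is an odd nonexpansive $\phi^+$ with $\phi^+(y)=Ky$ and $\|\phi^+(v)-\phi(v)\|\le2\|y\|$ for all $v$.
\item[(b)] Suppose that $\phi(v)=0$ for $\|v\|\ge s$, where $s\ge0$, and put $s^+:=s+2(\|y\|-s)_+$. There is an odd nonexpansive $\phi^+$ that equals $\phi$ for $\|v\|\le s$, vanishes for $\|v\|\ge s^+$, and satisfies $\|\phi^+(y)-Ky\|\le s$.
\end{enumerate}
\end{lemma}

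\begin{proof}
Let $g:[0,\infty)\to[0,\infty)$ be nonexpansive with $g(0)=0$. The radial map $v\mapsto g(\|v\|)v/\|v\|$, taken to be $0$ at $0$, is odd and nonexpansive. Indeed, if $v,v'$ have norms $t,t'$ and enclose an angle $\vartheta$, the squared distance between their images is
\[
(g(t)-g(t'))^2+2g(t)g(t')(1-\cos\vartheta),
\]
which is at most $(t-t')^2+2tt'(1-\cos\vartheta)=\|v-v'\|^2$. Let $Z_s$ be the radial map with $g(t)=(t-s)_+$. Let $T_h$ be the one with $g(t)=\min\{t,(2h-t)_+\}$, so that $T_h$ is the identity for $\|v\|\le h$ and vanishes for $\|v\|\ge2h$.

Next, let $\alpha,\beta$ be odd and nonexpansive, with $\alpha(v)=0$ for $\|v\|\ge s$. Then $\alpha+\beta\circ Z_s$ is odd and nonexpansive. To see this, note that it equals $\alpha$ on $\{\|v\|\le s\}$ and $\beta\circ Z_s$ on $\{\|v\|\ge s\}$, and that every line segment splits into at most three segments, each lying in one of these sets.

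(a) Put $h=\|y\|$ and $\phi^+=KT_h+\phi\circ Z_{2h}$. Then $\phi^+(y)=Ky$. For $\|v\|\le2h$,
\[
\|\phi^+(v)-\phi(v)\|\le\|T_h(v)\|+\|v\|\le2h.
\]
For $\|v\|\ge2h$, the difference is at most $\|Z_{2h}(v)-v\|=2h$.

(b) Put $h=(\|y\|-s)_+$ and $\phi^+=\phi+KT_h\circ Z_s$. Only the final bound needs proof. If $\|y\|\ge s$, then $\phi^+(y)=KZ_s(y)$ and $\|Z_s(y)-y\|=s$. If $\|y\|<s$, then $\phi^+=\phi$. Since $\phi$ vanishes on the sphere of radius $s$, we have $\|\phi(y)\|\le s-\|y\|$, and so $\|\phi(y)-Ky\|\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume $\lambda:=\rtv>0$, the other case being trivial. Take $E$ from Lemma~\ref{lem:norm} and fix $\xi_0\in E$ with $\sn{\xi_0}=1$. The seminorm is bounded by a multiple of the Euclidean norm, so it suffices to bound $\sn{\xi_k}$ from below.

(i) Let $\lambda\le1/6$ and $\kappa:=2\lambda/(1-\lambda)\le2/5$. We construct odd maps $\phi^k\in\Phi$, starting from $\phi^0=0$, and write $F_k:=F_{\phi^k}$. Given $\phi^k$, let
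\[
x_k:=F_k^k(\xi_0)\in E
\]
be the state that it produces at time $k$. Choose $K^k\in\cK$ attaining the maximum in Lemma~\ref{lem:norm}(a) at $x_k$. Obtain $\phi_i^{k+1}$ by applying Lemma~\ref{lem:shell}(a) to $\phi^k_i$, $C_ix_k$ and $K_i^k$. Then
\begin{align}
\sn{F_{k+1}(x_k)}&=\lambda\sn{x_k},\label{eq:hit}\\
\sup_v\|\phi_i^{k+1}(v)-\phi_i^k(v)\|&\le2\|C_ix_k\|\quad\text{for all }i.\label{eq:change}
\end{align}

Firstly, we bound the effect of this change on the whole trajectory. By \eqref{eq:change} and Lemma~\ref{lem:norm}(c), $\sn{F_{k+1}(x)-F_k(x)}\le2\lambda\sn{x_k}$ for every $x\in E$. By Lemma~\ref{lem:norm}(b), the numbers $\delta_l:=\sn{F_{k+1}^l(\xi_0)-F_k^l(\xi_0)}$ therefore satisfy $\delta_0=0$ and $\delta_{l+1}\le\lambda\delta_l+2\lambda\sn{x_k}$. Hence
\begin{equation}\label{eq:past}
\sn{F_{k+1}^l(\xi_0)-F_k^l(\xi_0)}\le\kappa\sn{x_k}\quad\text{for all }l\ge0.
\end{equation}

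Secondly, take $l=k$ in \eqref{eq:past} and apply $F_{k+1}$ to both states. This gives $\sn{x_{k+1}-F_{k+1}(x_k)}\le\lambda\kappa\sn{x_k}$. With \eqref{eq:hit},
\begin{equation}\label{eq:two}
\lambda(1-\kappa)\sn{x_k}\le\sn{x_{k+1}}\le\lambda(1+\kappa)\sn{x_k}\le\tfrac7{30}\sn{x_k}.
\end{equation}

Thirdly, we pass to the limit. By \eqref{eq:diff}, $x_k$ is the image of $\xi_0$ under a product of $k$ matrices from $\cM$. As $\lambda<1$, it follows that $\sum_k\|x_k\|<\infty$. By \eqref{eq:change}, $\phi^k$ converges uniformly to an odd $\phi\in\Phi$. Its trajectory is $\xi_k=F_\phi^k(\xi_0)=\lim_jF_j^k(\xi_0)$. Summing \eqref{eq:past} over the stages $j\ge k$ and using \eqref{eq:two} yields
\[
\sn{\xi_k-x_k}\le\kappa\sum_{j\ge k}\sn{x_j}\le\tfrac25\cdot\tfrac{30}{23}\sn{x_k}=\tfrac{12}{23}\sn{x_k}.
\]
Therefore $\sn{\xi_k}\ge\frac{11}{23}[\lambda(1-\kappa)]^k$ for all $k$. Since $1-\kappa=(1-3\lambda)/(1-\lambda)$, this proves (i).

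(ii) If $r(A)\ge1/6$, take $\phi=0$. Otherwise, the joint spectral radius of $\{A+\theta BKC:K\in\cK\}$ is below $1/6$ at $\theta=0$ and at least $1/6$ at $\theta=1$. By continuity it equals $1/6$ for some $\theta\in(0,1]$. Part (i), applied to $(A,\theta B,C)$, gives an odd $\phi$ and a trajectory of rate at least $1/10$. This is a trajectory of \eqref{eq:loop} for $\theta\phi\in\Phi$.

(iii) Now the shells are added on the outside. Start from $\phi^0=0$ and radii $s_{0,i}=0$. Given $\xi_k\in E$, choose $K^k$ attaining the maximum in Lemma~\ref{lem:norm}(a) at $\xi_k$. Apply Lemma~\ref{lem:shell}(b) to $\phi_i^k$, $C_i\xi_k$, $K^k_i$ and $s_{k,i}$ to obtain $\phi_i^{k+1}$ and $s_{k+1,i}$. Put $\xi_{k+1}:=F_{\phi^{k+1}}(\xi_k)$. The radii are nondecreasing in $k$ and satisfy
\begin{equation}\label{eq:radii}
\|C_i\xi_k\|\le s_{k+1,i},\qquad s_{k,i}\le2\sum_{j<k}\|C_i\xi_j\|.
\end{equation}

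For each $v$, the sequence $\phi_i^k(v)$ is constant once $s_{k,i}\ge\|v\|$, and it is identically zero if this never happens. So $\phi^k$ converges pointwise to an odd $\phi\in\Phi$. By the first inequality in \eqref{eq:radii}, $\phi(C\xi_k)=\phi^{k+1}(C\xi_k)$. Thus $(\xi_k)$ is a trajectory of \eqref{eq:loop}.

The error $\phi(C\xi_k)-K^kC\xi_k$ has norm at most $s_{k,i}$ in channel $i$. The second inequality in \eqref{eq:radii} and Lemma~\ref{lem:norm}(c) give
\[
\sn{\xi_{k+1}}\ge\lambda\sn{\xi_k}-2\lambda\sum_{j<k}\sn{\xi_j}.
\]
Let $\nu:=\lambda-2\lambda/(\lambda-5)$. As $\lambda\ge10$, we have $\nu-1\ge\lambda-5$. If $\sn{\xi_{j+1}}\ge\nu\sn{\xi_j}$ for all $j<k$, then the sum above is at most $\sn{\xi_k}/(\nu-1)$, whence $\sn{\xi_{k+1}}\ge\nu\sn{\xi_k}$. By induction $\sn{\xi_k}\ge\nu^k$, which proves (iii).

Finally, in cases (i) and (iii) we have $\lambda\le\frac53\rsl$, and for $1/6\le\lambda\le10$ part (ii) gives $\lambda\le100\rsl$. The first bound in \eqref{eq:add} is trivial for $\lambda\le10$ and follows from (iii) otherwise. The second follows from (ii) for $\lambda\ge1/6$. For $\lambda\le1/6$, part (i) gives
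\begin{equation}\label{eq:four}
\frac1{\rsl}-\frac1\lambda\le\frac2{1-3\lambda}\le4.
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}
The map built in (i) need not be differentiable at the origin. This cannot be avoided, since otherwise convergent trajectories would decay at least at the rate of the linearisation; see Example~\ref{ex:hb}. The freedom to choose different maps in different channels is also needed. For $\xi_{k+1}=\phi_1(\xi_k)-\phi_2(\xi_k)$ we have $\rtv=2$, while the state vanishes after one step if $\phi_1=\phi_2$.
\end{remark}

Multipliers that establish convergence to the origin do not in general establish convergence of forced solutions to one another~\cite{KuS,HDC}. Theorem~\ref{th:main} limits the distance between the two properties, in terms of either the rate or the gain.

\begin{corollary}\label{cor:inc}
Let $d_1,d_2$ be arbitrary input sequences.
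\begin{enumerate}
\item[(a)] Suppose that $\rsl<1/10$. For every $\phi\in\Phi$ and $\rho>\rsl/(1-4\rsl)$, any two solutions of
\[
\xi_{k+1}=A\xi_k+B\phi(C\xi_k+d_{1k})+d_{2k}
\]
differ by $O(\rho^k)$.
\item[(b)] Let $W\in\R^{n\times n}$. Suppose that all solutions of $\xi_{k+1}=W\psi(\xi_k)$ are bounded, for every choice of odd scalar maps $\psi_1,\dots,\psi_n$ with slopes in $[0,1]$. Then, for all scalar maps with slopes in $[0,1]$, any two solutions of
\[
\xi_{k+1}=\tfrac1{10}W\psi(\xi_k+d_{1k})+d_{2k}
\]
approach each other exponentially.
\end{enumerate}
\end{corollary}

\begin{proof}
As in \eqref{eq:diff}, the difference of two forced solutions is multiplied at each step by a matrix in $\cM$. In (a), Theorem~\ref{th:main}(ii) gives $\rtv<1/6$, and then \eqref{eq:four} gives $\rtv\le\rsl/(1-4\rsl)$. In (b), the unforced loop has $A=B=W/2$ and $C=I$. Theorem~\ref{th:main}(iii) gives $\rtv<10$, and dividing $W$ by ten divides $\rtv$ by ten.
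\end{proof}

\subsection{An LMI characterisation up to a constant}\label{sec:lmi}

Let $\rc$ be the infimum of all $\rho>0$ for which there exist $P=P^\top>0$ and $D=\diag(d_1I,\dots,d_mI)>0$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A^\top PA-\rho^2P+C^\top DC&A^\top PB\\ B^\top PA&B^\top PB-D\end{bmatrix}<0.
\end{equation}
By the bounded real lemma, this amounts to $r(A)<\rho$ and $\|D^{1/2}G_\rho D^{-1/2}\|_\infty<1$, where $G_\rho(z)=C(\rho zI-A)^{-1}B$. It is the circle criterion with diagonal scalings. For $\rho<1$ it is the test in \cite[Theorem~2]{SZK}, applied to \eqref{eq:loop} with $c=0$ and $\Pi=\diag(D,-D)$. The test uses neither time-invariance nor the slope bounds, yet it has the following converse.

\begin{theorem}\label{th:circle}
For every $(A,B,C)$ and every choice of channel sizes,
\[
\rsl\le\rc\le279\,\rsl .
\]
If $\rc\le1$, then $\rc\le10\rsl$. If $\rsl<1/10$, then $\rc\le4.64\rsl$.
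\end{theorem}

To deduce this from Theorem~\ref{th:main}, we compare $\rc$ with $\rtv$. The auxiliary lemma below combines the dual of \eqref{eq:lmi}, in the form used in~\cite{VL}, with repeated use of Grothendieck's inequality, in the spirit of Blei's multilinear extension~\cite{Bl}.

\begin{lemma}\label{lem:round}
It holds that $\rtv\le\rc\le(1+K_G)\rtv$.
\end{lemma}

\begin{proof}
Evaluating \eqref{eq:lmi} on the vectors $(x,KCx)$ gives $M^\top PM<\rho^2P$ for all $M\in\cM$. Hence $\rtv\le\rc$.

Now let $\rho>\rtv$ be such that \eqref{eq:lmi} is infeasible. We show that $\rho\le(1+K_G)\rtv$. The LMI stays infeasible when $P$ is merely symmetric and $D\ge0$. Indeed, since $r(A)<\rho$, its diagonal blocks would force $P>0$ and $D>0$.

By separation, some nonzero positive semidefinite matrix has nonnegative inner product with the left side of \eqref{eq:lmi} for all such $P,D$. Factor this matrix as $\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]^\top$, and let $W_i$ be the rows of $W$ in channel $i$. Then
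\[
(AX+BW)(AX+BW)^\top=\rho^2XX^\top,\quad\|W_i\|_F\le\|C_iX\|_F .
\]
In particular $X\ne0$, and we scale so that $\|X\|_F=1$. The equality gives an orthogonal $Q$ with $AX+BW=\rho XQ$. Define
\[
X_k:=XQ^k,\quad Y_{k,i}:=\frac{C_iX_k}{\|C_iX\|_F},\quad U_{k,i}:=\frac{W_iQ^k}{\|C_iX\|_F},
\]
with $Y_{k,i}=U_{k,i}=0$ if $C_iX=0$. All these matrices have Frobenius norm at most one. The linear maps $\mathcal T_k(V):=\sum_iB_iU_{k,i}\langle Y_{k,i},C_iV\rangle$ satisfy $(A+\mathcal T_k)X_k=\rho X_{k+1}$. Therefore
\begin{equation}\label{eq:expand}
\rho^N=\langle X_N,(A+\mathcal T_{N-1})\cdots(A+\mathcal T_0)X_0\rangle=\sum_Sv_S.
\end{equation}
Here $S$ ranges over the subsets of $\{0,\dots,N-1\}$, and $v_S$ is the term that takes $\mathcal T_k$ for $k\in S$ and $A$ otherwise. For $S=\{k_1<\dots<k_l\}$,
\[
v_S=\sum_{i_1,\dots,i_l}\prod_{s=0}^l\big\langle Y_{k_{s+1},i_{s+1}},C_{i_{s+1}}A^{k_{s+1}-k_s-1}B_{i_s}U_{k_s,i_s}\big\rangle,
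\]
with the conventions $k_0=-1$, $k_{l+1}=N$, $B_{i_0}=C_{i_{l+1}}=I$, $U_{k_0,i_0}=X_0$ and $Y_{k_{l+1},i_{l+1}}=X_N$.

Apply Proposition~\ref{prop:gro} to the normalised nonzero rows of the matrices $U$ and those of the matrices $Y$, including $X_0$ and $X_N$. Replace each row by its length times its random sign. This turns each $U$ and $Y$ into random vectors $\hat u$ and $\hat y$ of norm at most one, with $UY^\top=K_G\mathbb E[\hat u\hat y^\top]$. So $\langle Y,RU\rangle=K_G\mathbb E[\hat y^\top R\hat u]$ for every matrix $R$ of matching size.

Use an independent copy of the signs, marked $(s)$, for the $s$th factor in $v_S$. Summing over $i_1,\dots,i_l$ then gives
\[
v_S=K_G^{l+1}\,\mathbb E\big[(\hat x_N^{(l)})^\top R_{N-1}\cdots R_0\,\hat x_0^{(0)}\big],
\]
where $R_k=A$ for $k\notin S$, and $R_{k_s}=BK^sC$ with
\[
K^s=\diag_i\big(\hat u^{(s)}_{k_s,i}(\hat y^{(s-1)}_{k_s,i})^\top\big)\in\cK .
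\]
Each $R_k$ lies in the convex hull of $\cM\cup(-\cM)$. Hence $|v_S|\le K_G^{l+1}\mu_N$, where $\mu_N$ is the largest norm of a product of $N$ matrices from $\cM$. By \eqref{eq:expand}, $\rho^N\le K_G(1+K_G)^N\mu_N$. Take $N$th roots and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:circle}]
Since $1+K_G<2.783$, the first claim follows from Theorem~\ref{th:main} and Lemma~\ref{lem:round}. If $\rsl<1/10$, then $\rtv<1/6$ by Theorem~\ref{th:main}(ii), and so $\rtv\le\frac53\rsl$ by (i). Lemma~\ref{lem:round} then gives $\rc\le4.64\rsl$. If instead $\rsl\ge1/10$ and $\rc\le1$, then $\rc\le10\rsl$ directly.
\end{proof}

By Remark~\ref{rem:io}, for a minimal realisation these factors bound the improvement available from any multiplier, hard or soft, and from any other valid test for the slope-restricted class.

\subsection{Tightness and an illustrative example}\label{sec:ex}

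Put $t:=\min\{\rtv,1/\rtv\}$. Theorem~\ref{th:main} bounds $\rtv/\rsl-1$ by $2\rtv/(1-3\rtv)$ in case (i), by $2/(\rtv-7)$ in case (iii), and by $99$ in between. The relative benefit of the slope restriction is thus at most an absolute multiple of $t$, and at most $(2+o(1))t$ as $t\to0$. The next theorem shows that this order is attained.

\begin{theorem}\label{th:tight}
Let $\lambda>0$ and $t=\min\{\lambda,1/\lambda\}$. There is a second-order plant with one scalar channel for which
\[
\rtv=\rc=\lambda,\qquad\rtv/\rsl\ge1+t/4 .
\]
For any $c<1/\sqrt2$, the factor $1/4$ may be replaced by $c$ when $t$ is small enough.
\end{theorem}

The plant is the one underlying the heavy-ball method, whose stability under sector and slope bounds is analysed in~\cite{UPS,BS}. The proof uses the weighted off-by-one IQC of~\cite{LRP}. We derive it here because rates above one are needed too.

\begin{proof}
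Let $q_0:=\sqrt2-1=\tan(\pi/8)$, $\gamma:=q_0\lambda$, and
\begin{equation}\label{eq:hb}
A=\begin{bmatrix}0&-\gamma^2\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}2\gamma&0\end{bmatrix}.
\end{equation}
The product $(A+BC)(A-BC)$ has trace $-6\gamma^2$ and determinant $\gamma^4$, so its spectral radius is $(3+2\sqrt2)\gamma^2=\lambda^2$. Thus $\rtv\ge\lambda$. With $q=\gamma/\rho<1$ we have $\|G_\rho\|_\infty=\sigma:=2q/(1-q^2)$, which is below one exactly when $\rho>\lambda$. Hence $\rtv=\rc=\lambda$.

We claim that $\rsl\le\lambda/(1+\eta)$ whenever $0<\eta\le1/4$ and
\begin{equation}\label{eq:eta}
\tan(\sqrt2\eta)<\frac t{1+\eta+t}.
\end{equation}
The theorem follows from this claim. Indeed, $\eta=t/4$ satisfies \eqref{eq:eta}, because $\tan(\sqrt2t/4)\le t\tan(\sqrt2/4)<4t/9$. So does $\eta=ct$ when $0<c<1/\sqrt2$ and $t$ is small.

Put $\rho=\lambda/(1+\eta)$ and $\beta=t/(1+\eta)$. Then $q=q_0(1+\eta)<1$, $\beta<1$ and $\beta\rho\le\min\{1,\rho^2\}$.

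Firstly, fix $\phi\in\Phi$. The functions $e(v)=v-\phi(v)$ and $f(v)=v+\phi(v)$ are nondecreasing and vanish at zero. So $\Psi(v):=\int_0^ve\,df$ is nonnegative and
\[
e(v)\big(f(v)-f(v')\big)\ge\Psi(v)-\Psi(v')\quad\text{for all }v,v'.
\]
Along a trajectory with output $y_k=C\xi_k$, write $e_k,f_k,\Psi_k$ for the values at $y_k$. Take $v=y_k$ and average the cases $v'=y_{k-1}$ and $v'=0$ with weights $\beta\rho$ and $1-\beta\rho$. This gives
\[
e_k(f_k-\beta\rho f_{k-1})\ge\Psi_k-\rho^2\Psi_{k-1}.
\]
Let a tilde denote multiplication by $\rho^{-k}$, and put $g_k:=\tilde f_k-\beta\tilde f_{k-1}$ for $k\ge1$. Multiplying by $\rho^{-2k}$ and summing yields
\begin{equation}\label{eq:iqc}
\sum_{k=1}^N\tilde e_kg_k\ge-\Psi_0\quad\text{for all }N.
\end{equation}

Secondly, write $\xi_k=(\zeta_{k-1},\zeta_{k-2})$, and let $z^{-1}$ be the unit delay. By \eqref{eq:hb}, $\tilde e=-(1-qz^{-1})^2\tilde\zeta$ and $\tilde f=(1+qz^{-1})^2\tilde\zeta$. Hence $\tilde e=-Hg+\tau$, where $\tau$ is an exponentially decaying free response and
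\[
H(z)=\frac{(1-qz^{-1})^2}{(1+qz^{-1})^2(1-\beta z^{-1})}
\]
is causal and stable. On the unit circle, at angle $\omega$, the real part of $H$ is a positive multiple of
\[
1-\Big(\sigma^2-\frac{2\beta\sigma}{1-\beta\cos\omega}\Big)\sin^2\omega .
\]
This is positive for all $\omega$ if $\sigma-1/\sigma<2\beta/(1+\beta)$. Now $\sigma=\tan(2\arctan q)$, and concavity gives $\arctan q\le\pi/8+\eta/(2\sqrt2)$. By \eqref{eq:eta},
\[
\sigma-\frac1\sigma=2\tan\Big(4\arctan q-\frac\pi2\Big)\le2\tan(\sqrt2\eta)<\frac{2\beta}{1+\beta}.
\]

Finally, causality and Parseval's identity give an $\varepsilon>0$ with $\sum_{k=1}^Ng_k(Hg)_k\ge\varepsilon\sum_{k=1}^Ng_k^2$ for all $N$. With \eqref{eq:iqc},
\[
\varepsilon\sum_{k=1}^Ng_k^2\le\Psi_0+\sum_{k=1}^N\tau_kg_k,
\]
so $g$ is square-summable. Up to a decaying free response, $\tilde\zeta$ is the output of a stable filter driven by $g$. It is therefore bounded, and $\rsl\le\rho$.
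\end{proof}

\begin{example}\label{ex:hb}
Apply the heavy-ball method
\[
x_{k+1}=x_k-\alpha J'(x_k)+\gamma^2(x_k-x_{k-1})
\]
to a function $J:\R\to\R$ with minimiser $0$ whose derivative has slopes in $[a,b]$, $a>0$. Polyak's tuning is $\alpha a=(1-\gamma)^2$ and $\alpha b=(1+\gamma)^2$. Putting $2\gamma\phi(x)=(1+\gamma^2)x-\alpha J'(x)$ gives the loop \eqref{eq:hb}, with output $x_k$.

Every quadratic $J$ yields the rate $\gamma$. By Theorem~\ref{th:main}(i), however, some even $J$ in the same class yields the rate $(1+\sqrt2)\gamma-O(\gamma^2)$ as $b/a\to1$. The circle criterion is thus asymptotically exact here, already in one dimension.

For instance, $b/a=(21/19)^2$ gives $\gamma=0.05$ and $\rc\approx0.1207$. Theorem~\ref{th:main}(i), together with \eqref{eq:eta} for $\eta=0.07$, gives
\[
0.087\le\rsl\le0.113 .
\]
\end{example}

\section{Conclusion}\label{sec:con}

For strictly causal discrete-time Lurye systems with independently chosen nonlinearities, time-invariance and slope restriction improve the worst-case rate by at most an absolute factor. The largest relative improvement is of order $\min\{\rtv,1/\rtv\}$, and the diagonally scaled circle criterion determines the true rate up to a constant.

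Several questions remain open. The best constant in $\rtv\le c\,\rsl$ has only been placed between $5/4$ and $100$. The shells used here are not gradients in dimension two or more, so vector-valued gradient nonlinearities are not covered. We also do not know whether the factor in the rate can be brought arbitrarily close to one by shrinking the sectors of the time-varying gains by a dimension-free amount.

\end{document}
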